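\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Eg}{\mathbf{E}_g}
\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{On the Limits of Average-Case Stability in Graph Convolutional Neural Networks: A Symmetry Perspective}
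\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph convolutional neural networks (GCNNs) are usually certified against edge perturbations by bounds that hold for the worst input signal. Zhang et al.\ proposed averaging over the signal instead, which for a graph filter on $n$ vertices can gain a factor of $n$. We show that the symmetry of the activation decides whether this gain survives in a multilayer network. With ReLU it can be lost at the second layer: one added edge makes white noise as damaging as the worst signal, up to a constant. With an odd activation it survives at every depth. For $L$ nonexpansive GCN layers on Gaussian white noise, the largest expected squared perturbation from $m$ edge flips is at most $16m$ per input channel if the activation is odd. It is $\Theta(mL)$ for every other activation that does not uniformly shrink its input. Subtracting the mean does not repair ReLU: the centered perturbation has the sharp order $mL^{3/4}$.
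\end{abstract}

\section{Introduction}

Data attached to the vertices of a network, or \textit{graph signals}, are commonly processed by graph convolutional neural networks (GCNNs). These models alternate a \textit{graph filter}, which mixes the values at neighboring vertices, with a learned linear map and a pointwise activation. The graph met after training often has missing or spurious edges, so one wants to know how far the output embedding can move when a few edges change.

The classical answers consider the worst input signal \cite{gama,kenlay}. Zhang, Kenlay, Zhang, Cucuringu and Dong \cite{zhang} proposed to measure the expected perturbation under a signal distribution with second-moment matrix $\K$. For a filter perturbation $\Eg$ this expectation is exactly $\langle\K,\Eg^T\Eg\rangle$. If the signal is white and $\Eg$ has bounded rank, this is about $n$ times smaller than the worst-case value $\|\Eg\|^2\tr(\K)$. Their multilayer bound, however, contains the worst-case value again, multiplied by the depth.

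This paper asks whether those two losses, one in the graph size and one in the depth, are necessary. The matrix $\K$ does not settle the question. Even for Gaussian white noise, the answer depends on whether the activation is odd. Our contributions are the following.

\textit{Lower bounds and a sharp dichotomy (Section~\ref{sec:main}).}
We construct a graph on which one edge makes the expected perturbation on white noise match the worst-case bound up to a constant, at every depth $L\ge2$. For odd activations we prove a bound free of both losses. Together these results identify exactly the activations for which the expected perturbation stays bounded in the depth. We also show that the centered perturbation of a ReLU network has the sharp growth rate $L^{3/4}$.

\textit{A structural interpretation (Section~\ref{sec:interp}).}
We explain the three depth exponents $0$, $3/4$ and $1$ by how much signal can pass through a flipped edge and how widely it then spreads.

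\textit{Consequences for adversarial attacks (Section~\ref{sec:attack}).}
Against an odd network on centered Gaussian signals, the bound for an attacker who sees the signal has only an extra $m\log n$ term, at any depth.

\textbf{Related work.}
The closest work is \cite{zhang}, whose formulation we adopt. Kenlay, Thanou and Dong \cite{kenlay} proved the worst-case bound that our example attains on average. Gany et al.\ \cite{gany} recently proved a bound of the same type for GINs. For $m$ flips and normalized layers, its square grows with $mL^2$ times the total input energy. Gao et al.\ \cite{gao} and Wang et al.\ \cite{wang} average over the perturbation instead of the signal. Zheng et al.\ \cite{zheng} obtain depth-independent privacy guarantees by making the layers strictly contractive, which we do not assume.

Several of our ingredients have precedents. The mean shift caused by rectifiers is well known \cite{clevert}. The variance of linear graph convolutions is studied through walks in \cite{wu,chen}, and odd Lipschitz activations appear in a regression lower bound for GCNs in \cite{laha}. Telescoping estimates like Proposition~\ref{prop:mass} are used for linear propagation in \cite{chien}. Bounding differences of linear semigroups by hitting probabilities is a classical technique \cite{demuth}. Lemma~\ref{lem:exit} adapts that idea to nonlinear layers through a last-exit decomposition.

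\section{Preliminaries and problem formulation}

\subsection{Notation and definitions}

\textbf{Graphs and graph signals.}
The graphs $\G$ and $\G_p$ are simple and undirected, on the same $n$ vertices. A \textit{flip} adds or deletes one edge. A prime marks an object computed on $\G_p$. The input $X\in\R^{n\times d}$ has i.i.d.\ columns with law $\mathcal D$ and second-moment matrix $\K\neq0$. We write $X_v$ for row $v$, and $\|\cdot\|$ for the Euclidean or spectral norm. Absolute values and inequalities of arrays are entrywise.

\textbf{Graph filters.}
A filter is a symmetric matrix $\F=g(\mathbf S)$ built from a shift operator $\mathbf S$ of the graph, and $\Eg=\F-\F'$. The \textit{GCN filter} \cite{kipf} is
\[
\F_{uv}=\frac{\tilde{\mathbf A}_{uv}}{s_us_v},\qquad \tilde{\mathbf A}=\mathbf A+\I,\qquad D_v=\sum_u\tilde{\mathbf A}_{uv},\qquad s_v=\sqrt{D_v},
\]
where $\mathbf A$ is the adjacency matrix. It is nonnegative, has norm $1$, and satisfies $\F s=s$.

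\textbf{Graph convolutional neural networks.}
Starting from $X^{(0)}=X$, a GCNN computes
\[
X^{(l)}=\sigma\big(\F X^{(l-1)}\Th^{(l)}\big),\qquad l=1,\dots,L,
\]
with fixed weights and arbitrary widths. We call it a GCN when $\F$ is the GCN filter. The embedding perturbation is $\Delta^{(l)}=X^{(l)}-X'^{(l)}$, and $\Delta=\Delta^{(L)}$. Throughout we assume
\begin{align}
&\big\||\F|\big\|\le1,\quad\big\||\F'|\big\|\le1,\quad\|\Th^{(l)}\|\le1\ \text{ for all } l,\tag{A1}\\
&\sigma\text{ is $1$-Lipschitz and }\sigma(0)=0.\tag{A2}
\end{align}
Put $\gain(\sigma)=\sup_{t\ne0}|\sigma(t)/t|\le1$. ReLU, leaky ReLU, ELU and $\tanh$ have gain $1$. Some results also use
\begin{equation}
\mathcal D\text{ is Gaussian or has independent coordinates.}\tag{A3}
\end{equation}

\subsection{Problem formulation}

The telescoping argument of \cite[Proposition 3]{kenlay} gives $\|\Delta\|_F\le L\|\Eg\|\|X\|_F$ for every input. Hence
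\begin{equation}\label{eq:worst}
\E\|\Delta\|_F^2\le dL^2\|\Eg\|^2\tr(\K).
\end{equation}
In our normalization, Theorem 2 of \cite{zhang} asserts the upper bound
\begin{equation}\label{eq:zhang}
d\big((L-1)\|\Eg\|^2\tr(\K)+\langle\K,\Eg^T\Eg\rangle\big).
\end{equation}
We ask whether the term $\|\Eg\|^2\tr(\K)$ can be removed, and how the perturbation depends on the depth for a fixed budget of flips.

\begin{definition}
Let $X$ have i.i.d.\ standard Gaussian entries. Define
\[
R_\sigma(m,L)=\sup\frac{\E\|\Delta\|_F^2}{d},\qquad
V_\sigma(m,L)=\sup\frac{\E\|\Delta-\E\Delta\|_F^2}{d}.
\]
The suprema range over all $d$, all pairs of graphs that differ by at most $m$ flips, and all $L$-layer GCNs with activation $\sigma$ that satisfy (A1).
\end{definition}

\begin{remark}
The constants in (A1) and (A2) are a normalization. Suppose the filter bound is $C$, the Lipschitz constant is $C_\sigma$, and the weights are arbitrary. Rescaling each layer multiplies our upper bounds by $(CC_\sigma)^{2L}\prod_l\|\Th^{(l)}\|^2$ and replaces $\Eg$ by $\Eg/C$. (Their proofs allow the activation to vary with the layer.) For nonnegative filters, our condition on $|\F|$ is the condition on $\F$ used in \cite{zhang}.
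\end{remark}

\begin{remark}
The bound \eqref{eq:zhang} does not hold as stated. Its proof uses $\|U+V\|_F^2\le\|U\|_F^2+\|V\|_F^2$ for terms that need not be orthogonal. Take $\G=K_4$, $\G_p=C_4$, $\F=\mathbf A/3$, the all-ones signal, and two ReLU layers with weight $1$. Then $\|\Delta\|_F^2=100/81$, whereas \eqref{eq:zhang} equals $72/81$. We therefore use \eqref{eq:worst} as the baseline. The filter identity and the single-layer bound of \cite{zhang} are unaffected.
\end{remark}

\section{The Limits of Embedding Stability for Multilayer GCNNs}\label{sec:main}

Section~\ref{sec:lower} gives the main example. Section~\ref{sec:odd} shows that symmetry excludes it, and Section~\ref{sec:centered} treats the centered perturbation. All proofs are in Appendix~\ref{app:proofs}.

\subsection{White Noise Attains the Worst Case}\label{sec:lower}

\begin{theorem}[Lower Bound from One Edge]\label{thm:lower}
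Let the entries of $X$ be i.i.d.\ copies of a variable $\xi$ with mean $0$ and variance $1$, so that $\K=\I$. Suppose that $\gain(\sigma)=1$ and
\begin{equation}\label{eq:shift}
\E\,\sigma(\alpha\xi/2)\ne0\quad\text{for some }\alpha\in(0,1].
\end{equation}
There are $c>0$ and integers $r,N_0$, depending only on $\sigma$ and the law of $\xi$, with the following property. For every $L\ge2$ and every multiple $N$ of $r$ with $N\ge\max\{N_0,4L\}$, there are a graph on $n=2N+2$ vertices, one added edge, an input width $d$, and an $L$-layer GCN such that
\[
\E\|\Delta\|_F^2\;\ge\;\frac{c\,dL^2}{N}\;\ge\;\frac c9\,dL^2\,n\,\langle\K,\Eg^T\Eg\rangle\;\ge\;\frac c9\,dL^2\|\Eg\|^2\tr(\K).
\]
For ReLU, \eqref{eq:shift} always holds, and all widths and all weights can be taken equal to $1$.
\end{theorem}

After one layer the expected perturbation is at most $d\langle\K,\Eg^T\Eg\rangle$ \cite{zhang}. Theorem~\ref{thm:lower} shows that a second layer can multiply this by order $n$. No bound of the form $d\,f(L)\langle\K,\Eg^T\Eg\rangle$ is therefore possible. Moreover, \eqref{eq:worst} is tight in $n$ and $L$ simultaneously, even for a scalar ReLU GCN on independent Gaussian features.

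\subsection{Odd Activations and the Depth Dichotomy}\label{sec:odd}

Say that a vertex set $T$ \textit{covers} $\Eg$ if $(\Eg)_{uv}=0$ whenever $u,v\notin T$. For the adjacency, Laplacian and GCN filters, the endpoints of the flipped edges form such a set.

\begin{theorem}[Depth-Free Stability]\label{thm:odd}
Let $\sigma$ be odd, and let $\mathcal D$ satisfy (A3) and be invariant under $x\mapsto-x$. If $T$ covers $\Eg$, then at every depth and for all widths,
\[
\E\|\Delta\|_F^2\le d\,\|\K\|\,\min\big\{L^2\|\Eg\|_F^2,\ 8|T|\big\}.
\]
\end{theorem}

For $\K=\I$ the first bound is $dL^2\langle\K,\Eg^T\Eg\rangle$, so the factor $n$ disappears. The second removes the depth as well, without any assumption on degrees or spectral gaps. The theorem also covers correlated signals. An example is the contextual block model signal $\sqrt{\mu/n}\,u\,\mathbf v+Z$, with labels $\mathbf v\in\{\pm1\}^n$ and independent standard Gaussian $u$ and $Z$, for which $\|\K\|=1+\mu$.

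The two theorems lead to a classification of all activations that satisfy (A2).

\begin{theorem}[Depth Dichotomy]\label{thm:class}
Let $m\ge1$ and $L\ge2$.
\begin{enumerate}
\item[(i)] If $\sigma$ is odd, then $R_\sigma(m,L)\le16m$. If also $\sigma(t)/t\to1$ as $t\to0$, then $R_\sigma(m,L)\ge m$.
\item[(ii)] If $\sigma$ is not odd and $\gain(\sigma)=1$, then $c_\sigma mL\le R_\sigma(m,L)\le8mL$ for a constant $c_\sigma>0$.
\item[(iii)] If $\gain(\sigma)<1$, then $R_\sigma(m,L)\le8mL\gain(\sigma)^L$.
\end{enumerate}
\end{theorem}

In case (iii) the embedding itself decays exponentially. Among all other activations, the expected perturbation is bounded in the depth \textit{if and only if} the activation is odd, and no growth rate between constant and linear occurs.

\begin{remark}
The symmetry of the signal is also needed. If $\E\sigma(\eta)=0$ for every centered two-point variable $\eta$, then $\sigma(t)/t$ is constant. So a nonlinear $\sigma$ has $\E\sigma(\eta)\ne0$ for some such $\eta$. Mixing $\eta$ with an atom at $0$ brings its variance below $1/4$, which gives \eqref{eq:shift}. Thus Theorem~\ref{thm:lower} applies to $\tanh$ with suitable skewed i.i.d.\ features, still with $\K=\I$.
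\end{remark}

\subsection{The Centered Perturbation}\label{sec:centered}

The example in Theorem~\ref{thm:lower} works by moving the mean of the embedding. One might hope that subtracting from each embedding its own expectation restores a depth-free bound. It only lowers the exponent.

\begin{theorem}[Three-Quarters Law]\label{thm:var}
Under (A3), every GCN and every set of at most $m$ flips satisfy
\[
\E\|\Delta-\E\Delta\|_F^2\le72\,d\,\|\K\|\,mL^{3/4}.
\]
Conversely, there are absolute constants $c,L_0>0$ such that $V_{\mathrm{ReLU}}(m,L)\ge c\,mL^{3/4}$ for all $m\ge1$ and $L\ge L_0$. The lower bound uses $d=1$ and width $2$.
\end{theorem}

\section{A Structural Interpretation}\label{sec:interp}

The GCN filter acts on the \textit{potential} $x_v/s_v$ of a signal as a random walk, and it conserves the \textit{mass} $\sum_vs_vx_v$. A flip moves only a bounded amount of mass per layer, whatever the degrees of its endpoints. The next proposition states this for nonlinear networks.

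\begin{proposition}\label{prop:mass}
Consider a GCN, any signal distribution, and at most $m$ flips. Put $a_L(v)=\big(\E\|\Delta_v\|^2/(d\|\K\|)\big)^{1/2}$. Then
\[
\sum_v(s_v+s'_v)\,a_L(v)\le8mL,\qquad a_L(v)\le\gain(\sigma)^L(s_v+s'_v).
\]
\end{proposition}

The following remarks describe informally how this budget of order $L$ per edge is used.

\begin{remark}
A non-odd activation turns the local noise level into a mean, and the noise level depends on the degrees. Two regions with different degree patterns therefore acquire different potentials from the same white noise. An edge between their hubs carries a steady current, and in $L$ layers it shifts a volume of order $L$ by a constant. With an odd activation no mean forms. The variance at a vertex is then at most a return probability of the walk. A vertex can stay noisy only if the walk often returns to it, and can influence a large region only if the walk often escapes from it. The two effects cancel (Lemma~\ref{lem:exit}).
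\end{remark}

\begin{remark}
A shift of the mean changes the fluctuations only by moving a vertex across the kink of ReLU. Noise decays most slowly on paths, where its standard deviation after $L$ layers has order $L^{-1/4}$. A mass of order $L$ can shift $L^{5/4}$ path vertices by that amount. Each of them contributes variance $L^{-1/2}$, for a total of $L^{3/4}$.
\end{remark}

\section{Consequences for Adversarial Edge Perturbation}\label{sec:attack}

\textbf{Ranking of flips.}
The attack \texttt{Prob-PGD} of \cite{zhang} scores a perturbation by $\langle\K,\Eg^T\Eg\rangle$. On Gaussian white noise, Theorem~\ref{thm:odd} shows that a small score certifies small damage for odd networks, on graphs of any size. For ReLU it does not. Add two isolated vertices to the graph of Theorem~\ref{thm:lower}, with $N$ of order $L$. Joining them has score $1$ and expected squared perturbation at most $8$. Joining the two hubs has score $O(L^{-2})$ and expected squared perturbation $\Omega(L)$.

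\textbf{Attackers who see the signal.}
Theorem~\ref{thm:odd} fixes the flips before the signal is drawn. Reversing the order costs only a logarithm.

\begin{corollary}\label{cor:adaptive}
Fix $\G$ and a GCN of any depth with odd activation, and let $\mathcal D$ be centered Gaussian. With probability at least $1-\delta$, every $\G_p$ within $m$ flips of $\G$ satisfies
\[
\|\Delta\|_F^2\le\|\K\|\big(32m(d+\log n)+16\log(1/\delta)\big).
\]
\end{corollary}

The logarithm is necessary. Take the empty graph, scalar Gaussian white noise, the identity activation and unit weights. Joining the vertices with the largest and smallest values gives $\|\Delta\|^2=(\max X-\min X)^2/2=(4+o(1))\log n$ in probability.

\section{Conclusion}

Averaging over the signal does not improve the general stability bound for multilayer ReLU networks by more than a constant, even on white noise. For odd networks on symmetric independent or centered Gaussian signals, it removes the dependence on both graph size and depth. Our results concern absolute perturbations of networks without biases. The lower bounds use designed graphs and weights and have small constants, so they limit what can be proved in general and do not predict the behavior of a given trained model. We leave open whether Theorem~\ref{thm:odd} holds for signed filters under the weaker condition $\|\F\|,\|\F'\|\le1$.

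\appendix

\section{Summary of notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Definition\\
\midrule
$\kappa$, $\M$ & $\|\K\|$ and $|\F|$\\
$\Var Y$ & $\E\|Y-\E Y\|^2$ for a random vector $Y$\\
$a_l(v)$ & $\big(\E\|\Delta^{(l)}_v\|^2/(d\kappa)\big)^{1/2}$\\
$h_l(v)$ & $\big((\M^{2l})_{vv}\big)^{1/2}$, the norm of row $v$ of $\M^l$\\
$\Pm$ & the walk $\Pm_{uv}=\tilde{\mathbf A}_{uv}/D_u$; the GCN filter satisfies $(\F x)/s=\Pm(x/s)$\\
$\vol(v)$ & the sum of $D_u$ over the component of $v$\\
$e_v$, $x_+$ & the $v$-th basis vector, and $\max\{x,0\}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Auxiliary lemmas}

We use three standard inequalities \cite[Chapters 3 and 5]{blm}.
\begin{itemize}
\item \textit{Efron--Stein.} If $Z$ has independent blocks and $Z^{(u)}$ resamples block $u$, then $\Var f(Z)\le\frac12\sum_u\E(f(Z)-f(Z^{(u)}))^2$.
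\item \textit{Gaussian Poincar\'e.} If $Z$ is standard Gaussian and $f$ is Lipschitz, then $\Var f(Z)\le\E\|\nabla f(Z)\|^2$.
\item \textit{Gaussian concentration.} If $Z$ is standard Gaussian and $f$ is $\lambda$-Lipschitz, then $\mathbb P(f(Z)>\E f(Z)+\lambda t)\le e^{-t^2/2}$ for $t>0$. In particular, $\E(f(Z)-\E f(Z))^4\le16\lambda^4$.
\end{itemize}

\begin{lemma}[Variance]\label{lem:var}
Assume (A3). If a vector-valued map satisfies $\|\Psi(x)-\Psi(\tilde x)\|\le\sum_uc_u\|x_u-\tilde x_u\|$ on $\R^{n\times d}$, then $\Var\Psi(X)\le d\kappa\sum_uc_u^2$. In particular, $\Var X^{(l)}_v\le d\kappa\,h_l(v)^2$.
\end{lemma}

\begin{proof}
If the coordinates of $\mathcal D$ are independent, so are the rows of $X$. Resampling row $u$ changes it by at most $2d\kappa$ in mean square. Apply Efron--Stein to each coordinate of $\Psi$ and sum.

If $\mathcal D$ is Gaussian, the covariance of $X$ has norm at most $\kappa$. The Poincar\'e inequality gives $\Var\Psi(X)\le\kappa\sum_u\sup\|\partial\Psi/\partial x_u\|_F^2$, after mollifying $\Psi$ if necessary. The block $\partial\Psi/\partial x_u$ has $d$ columns and spectral norm at most $c_u$, so its squared Frobenius norm is at most $dc_u^2$.

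Finally, induction on $l$ shows that $X^{(l)}_v$ satisfies the hypothesis with $c_u=(\M^l)_{vu}$.
\end{proof}

\begin{lemma}[Last exit]\label{lem:exit}
Let $\M$ be symmetric and nonnegative with $\|\M\|\le1$, and let $T$ be a vertex set. Define vectors $b_l$ by $b_l=h_l$ on $T$, and by $b_0=0$ and $b_l=\M b_{l-1}$ off $T$. Then $\|b_L\|^2\le2|T|$ for every $L$.
\end{lemma}

\begin{proof}
Let $\Q$ be $\M$ with the rows indexed by $T$ set to zero. Then
\[
b_L=\sum_{l=0}^L\sum_{v\in T}h_l(v)\,\Q^{L-l}e_v.
\]
Suppose nonnegative vectors $x_l$ satisfy $x_l\ge\M x_{l-1}$. Then $x_l\ge\Q x_{l-1}+\sum_{v\in T}x_l(v)e_v$, and iteration gives
\begin{equation}\label{eq:exit}
x_L\ge\sum_{l=0}^L\sum_{v\in T}x_l(v)\,\Q^{L-l}e_v.
\end{equation}
Taking a Perron vector on each irreducible block of $\M$ gives a vector $\varphi>0$ with $\M\varphi\le\varphi$. With $x_l=\varphi$, \eqref{eq:exit} reads $\sum_{l,v}(\Q^{L-l})_{wv}\varphi_v\le\varphi_w$. By Cauchy--Schwarz,
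\[
b_L(w)^2\le\varphi_w\sum_{l=0}^L\sum_{v\in T}(\Q^{L-l})_{wv}\frac{h_l(v)^2}{\varphi_v}.
\]
Put $q_j(v)=\langle\varphi,\Q^je_v\rangle/\varphi_v$ and sum over $w$:
\begin{equation}\label{eq:renew}
\|b_L\|^2\le\sum_{v\in T}\sum_{l=0}^L(\M^{2l})_{vv}\,q_{L-l}(v).
\end{equation}
Fix $v\in T$ and $i\in\{0,1\}$. Apply \eqref{eq:exit} to $x_l=\M^{l+i}e_v$, keep only the terms of this $v$, and take the inner product with $\varphi$. Since $\langle\varphi,\M^{L+i}e_v\rangle\le\varphi_v$, we get
\[
\sum_{l=0}^L(\M^{l+i})_{vv}\,q_{L-l}(v)\le1.
\]
The sequence $(\M^{2j})_{vv}=\|\M^je_v\|^2$ is nonincreasing, and one of $l,l+1$ is even and at most $2l$. Hence $(\M^{2l})_{vv}\le(\M^l)_{vv}+(\M^{l+1})_{vv}$. Each inner sum in \eqref{eq:renew} is therefore at most $2$.
\end{proof}

The next estimate is of a standard kind (see, e.g., \cite{lyons}). We prove the form that we need, which does not assume laziness.

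\begin{lemma}[Transition probabilities]\label{lem:heat}
Consider the random walk on a connected graph with unit edge weights, nonnegative loop weights, weighted degrees $D_v\ge1$ and total degree $\vol$. For all $u,v$ and $t\ge0$,
\[
(\Pm^t)_{uv}/D_v\le\max\{4/\vol,\ 8/\sqrt{t+1}\}.
\]
In particular, for the GCN filter, $h_L(v)\le2s_v/\sqrt{\vol(v)}+\frac52s_vL^{-1/4}$.
\end{lemma}

\begin{proof}
Use the inner product weighted by $D$, for which $\Pm$ is a self-adjoint contraction. Let $g_v=e_v/D_v$, so that $(\Pm^t)_{uv}/D_v=\langle g_u,\Pm^tg_v\rangle$. Put $j=\lfloor t/2\rfloor$. By Cauchy--Schwarz it suffices to bound $q=\|\Pm^jg_v\|^2$ for every $v$.

The function $f=(\I+\Pm)\Pm^{2j}g_v$ is nonnegative, with $f(v)\ge q$ and $\sum_xD_xf(x)=2$. Since $(1+\lambda)(1-\lambda^2)\lambda^{2j}\le2/(j+1)$ on $[-1,1]$,
\[
\sum_{\text{edges }xy}(f(x)-f(y))^2=\langle f,(\I-\Pm)f\rangle\le\frac{2q}{j+1}.
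\]
Suppose $q>4/\vol$. Then $f\le q/2$ somewhere. Take a shortest path from $v$ to such a vertex. All its vertices but the last have $f>q/2$, so it has at most $4/q$ edges. The sum above is then at least $(q/2)^2/(4/q)=q^3/16$. Thus $q^2\le32/(j+1)\le64/(t+1)$.
\end{proof}

Both lower bounds use the following configuration. The graph $\G$ is the disjoint union of a star $\cA$, with hub $o_A$ and $N$ leaves, and a graph $\cB$ with a vertex $o_B$. The graph $\G_p$ adds the edge $o_Ao_B$. Let $f_j=\Pm'^j\mathbf 1_{\cA}$ and $\Phi_j=\sum_{v\in\cB}D'_vf_j(v)$.

\begin{lemma}[Flow through a bridge]\label{lem:bridge}
We have $f_j\ge1-j/N$ on $\cA$, and
\[
\Phi_j=\sum_{v\in\cA}D'_v(1-f_j(v))=\sum_{i<j}\big(f_i(o_A)-f_i(o_B)\big).
\]
\end{lemma}

\begin{proof}
Each step of the walk leaves $\cA$ with probability at most $1/N$. The first identity holds because $\Pm'$ preserves $\sum_vD'_vy_v$. The second follows from $\Phi_0=0$ and the identity
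\begin{equation}\label{eq:flux}
\sum_{v\in\cB}D'_v(\Pm'y)_v=\sum_{v\in\cB}D'_vy_v+y_{o_A}-y_{o_B},
\end{equation}
which holds for every $y$ because $o_Ao_B$ is the only edge leaving $\cB$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\E\sigma(\alpha\xi/2)=\epsilon\beta$ with $\epsilon\in\{\pm1\}$ and $\beta>0$. Put $\gamma=\beta/6$ and $r=\lceil1/\gamma\rceil$. Terms $o(1)$ refer to $N\to\infty$ and do not depend on $L$.

\textbf{Step 1: the graph.}
Let $\cB$ consist of $N/r$ disjoint $r$-cliques and a hub $o_B$ joined to all their vertices. The matrix $\Eg$ has two entries of size $1/(N+2)$ and two of size $1/((N+1)(N+2))$. Its other nonzero entries are $4N$ entries between a hub and an old neighbor, each of size at most $(8N^3)^{-1/2}$. Hence $\|\Eg\|_F^2\le3/N^2$. As $n\le3N$, this proves the second inequality of the theorem. The third follows from $\|\Eg\|\le\|\Eg\|_F$.

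\textbf{Step 2: the mean after one layer.}
Let $\mu=\epsilon\,\E\sigma(\alpha\F X_{:,1})$ and $z=\F\mu$, and define $\mu',z'$ likewise on $\G_p$. By (A2),
\[
|\mu_v|\le\|\F_v\|\le1,\qquad|\mu'_v|\le\|\F'_v\|\le1,\qquad\|\mu-\mu'\|\le\|\Eg\|_F.
\]
At a leaf $v$, the entry $(\F X)_{v,1}$ differs from $X_{v,1}/2$ by $o(1)$ in $L^2$. So in both graphs the potential $\mu/s$ is $\beta/\sqrt2+o(1)$ at the leaves and $o(1)$ at the hubs. At a clique vertex $D'_v=r+1$ and $\|\F'_v\|^2\le1/(r+1)$, so $|\mu'_v|/s'_v\le1/(r+1)$.

One step of the walk gives potential $\beta/\sqrt8+o(1)$ at the leaves and $\beta/\sqrt2+o(1)$ at $o_A$. Since $\beta/\sqrt8>2\gamma$, for large $N$ we have
\begin{equation}\label{eq:pot}
z/s\ge2\gamma\ \text{ and }\ z'/s'\ge2\gamma\ \text{ on }\cA,\qquad|z'|/s'\le\gamma\ \text{ on }\cB.
\end{equation}
Next, $\sum_{\cA}s_vz_v=\sum_{\cA}s_v\mu_v$, and \eqref{eq:flux} gives $\sum_{\cA}s'_vz'_v=\sum_{\cA}s'_v\mu'_v+o(1)$. We also have $\sum_{\cA}s_v^2=3N+1$, $\|\mu-\mu'\|=O(1/N)$, and $s'_{o_A}-s_{o_A}=o(1)$. Therefore, for large $N$,
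\begin{equation}\label{eq:start}
\sum_{\cA}s'_vz'_v\le\sum_{\cA}s_vz_v+\gamma/4.
\end{equation}

\textbf{Step 3: the star loses mass.}
Let $y=|z'|/s'$ and $x'=\F'^{L-2}|z'|$. Since $o_B$ also has degree greater than $N$ in $\G_p$, we have $f_i(o_B)\le i/N$. Lemma~\ref{lem:bridge} and $N\ge4L$ give $\Phi_{L-2}\ge(L-2)/2$. By reversibility, \eqref{eq:pot} and Lemma~\ref{lem:bridge},
\[
\sum_{\cA}s'_vx'_v=\sum_vD'_vy_vf_{L-2}(v)\le\sum_{\cA}s'_vz'_v-2\gamma\Phi_{L-2}+\gamma\Phi_{L-2}.
\]
Replacing $s'$ by $s$ on the left lowers it by
\[
(s'_{o_A}-s_{o_A})\,s'_{o_A}\,(\Pm'^{L-2}y)_{o_A}\ge\tfrac12\cdot2\gamma f_{L-2}(o_A)\ge\tfrac34\gamma.
\]
In $\G$ the mass of $\cA$ is conserved. Together with \eqref{eq:start}, this yields
\begin{equation}\label{eq:loss}
\sum_{v\in\cA}s_v\big(\F^{L-2}z-\F'^{L-2}|z'|\big)_v\ge\frac{\gamma(L-2)}2+\frac\gamma2\ge\frac{\gamma L}4.
\end{equation}

\textbf{Step 4: ReLU.}
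Take $\alpha=1$, and all widths and weights equal to $1$. After the first layer the signal is nonnegative, so the network is linear from there on. Thus $z'\ge0$ and $\E\Delta=\F^{L-2}z-\F'^{L-2}z'$. By Jensen's inequality, \eqref{eq:loss} and $\sum_{\cA}s_v^2\le4N$, we get $\E\|\Delta\|^2\ge\gamma^2L^2/(64N)$.

\textbf{Step 5: general activations.}
We use the width to bring the signal to a scale at which $\sigma$ is almost linear. Fix $\eta>0$ and choose $t\ne0$ with $|\sigma(t)|>(1-\eta)|t|$, where $\eta<1$. Put $\tau=\sign t$, $\varsigma=\sign\sigma(t)$ and $\rho=\|z\|$. Choose $\lambda>0$ with $\lambda^2$ rational and $|t|/\lambda\in[\rho,2\rho]$. Define
\[
\psi(u)=\varsigma\,\sigma(\tau\lambda u)/\lambda.
\]
This function is $1$-Lipschitz, vanishes at $0$, and has $\psi(|t|/\lambda)\ge(1-\eta)|t|/\lambda$. Hence $|\psi(u)-u|\le2\eta\rho$ on $[0,\rho]$.

Take integers $d,\omega$ with $d/\omega=\lambda^2$. With $\mathbf J$ the all-ones $d\times\omega$ matrix, set
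\[
\Th^{(1)}=\alpha\I_d,\qquad\Th^{(2)}=\frac{\epsilon\tau}{\sqrt{d\omega}}\mathbf J,\qquad\Th^{(l)}=\tau\varsigma\,\I_\omega\quad(l\ge3).
\]
Let $\hat\mu$ be $\epsilon$ times the average column of $X^{(1)}$, and let $\Psi(x)=\psi(\F x)$. By induction, every column of $X^{(l)}$ equals $\varsigma\lambda\Psi^{l-1}(\hat\mu)$ for $l\ge2$. Let $d\to\infty$ with $\lambda$ fixed. Then $\hat\mu\to\mu$ and $\hat\mu'\to\mu'$ in $L^2$, so
\[
\E\|\Delta\|_F^2/d\longrightarrow\|\Psi^{L-1}(\mu)-\Psi'^{L-1}(\mu')\|^2.
\]
On the component $\cA$ of $\G$, all vectors $\F^jz$ take values in $[0,\rho]$. So on $\cA$ the vector $\Psi^{L-1}(\mu)$ is within Euclidean distance $2\eta\rho L\sqrt{N+1}$ of $\F^{L-2}z$. On the other graph, $|\psi(u)|\le|u|$ gives $|\Psi'^{L-1}(\mu')|\le\F'^{L-2}|z'|$. For small $\eta$, \eqref{eq:loss} therefore implies
\[
\sum_{v\in\cA}s_v\big(\Psi^{L-1}(\mu)-\Psi'^{L-1}(\mu')\big)_v>\gamma L/5.
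\]
By Cauchy--Schwarz, the theorem holds with $c=\gamma^2/100$ for a sufficiently large $d$.\qed

\subsection{Proof of Theorem~\ref{thm:odd}}

Every $X^{(l)}$ and $X'^{(l)}$ is an odd function of $X$, and so has mean zero. Lemma~\ref{lem:var} therefore bounds second moments.

\textbf{The first bound.}
Row $v$ of $\Eg X^{(l)}$ satisfies the hypothesis of Lemma~\ref{lem:var} with $c_u=(|\Eg|\M^l)_{vu}$. Hence
\[
\E\|\Eg X^{(l)}\|_F^2\le d\kappa\big\||\Eg|\M^l\big\|_F^2\le d\kappa\|\Eg\|_F^2.
\]
Since $\|\Delta^{(l+1)}\|_F\le\|\Delta^{(l)}\|_F+\|\Eg X^{(l)}\|_F$, Minkowski's inequality gives $\E\|\Delta\|_F^2\le d\kappa L^2\|\Eg\|_F^2$.

\textbf{The second bound.}
On $T$ we have $a_l\le h_l+h'_l$. For $w\notin T$ we have $\F_{wu}=\F'_{wu}$ for all $u\notin T$. Minkowski's inequality then gives
\[
a_l(w)\le\sum_{u\notin T}\M_{wu}a_{l-1}(u)+\sum_{v\in T}\big(\M_{wv}h_{l-1}(v)+\M'_{wv}h'_{l-1}(v)\big).
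\]
Let $b_l$ and $b'_l$ be the vectors of Lemma~\ref{lem:exit} for $\M$ and $\M'$. Since $a_0=0$, induction gives $a_l\le b_l+b'_l$. Thus $\E\|\Delta\|_F^2=d\kappa\|a_L\|^2\le8d\kappa|T|$.\qed

\subsection{Proof of Proposition~\ref{prop:mass}}

We have $\E\|X_v\|^2\le d\kappa\le d\kappa s_v^2$ and $\F s=s$. By Minkowski's inequality and induction,
\[
(\E\|X_v^{(l)}\|^2)^{1/2}\le\sqrt{d\kappa}\,\gain(\sigma)^ls_v,
\]
and likewise on $\G_p$. This proves the pointwise bound.

The identity $\F X^{(l)}-\F'X'^{(l)}=\F\Delta^{(l)}+\Eg X'^{(l)}$ now gives $a_{l+1}\le\F a_l+|\Eg|s'$. Hence $\langle s,a_L\rangle\le L\,s^T|\Eg|s'$. Exchanging the graphs gives the same bound for $\langle s',a_L\rangle$. Finally,
\[
s_u(\Eg)_{uv}s'_v=(\tilde{\mathbf A}_{uv}-\tilde{\mathbf A}'_{uv})+\tilde{\mathbf A}_{uv}\Big(\frac{s'_v}{s_v}-1\Big)-\tilde{\mathbf A}'_{uv}\Big(\frac{s_u}{s'_u}-1\Big).
\]
Summing absolute values gives
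\[
s^T|\Eg|s'\le2m+\sum_v(s_v+s'_v)|s_v-s'_v|=2m+\sum_v|D_v-D'_v|\le4m,
\]
which proves the first bound.\qed

\subsection{Proof of Theorem~\ref{thm:class}}

Combining the two bounds of Proposition~\ref{prop:mass} gives $\|a_L\|^2\le8mL\gain(\sigma)^L$. This proves (iii) and the upper bound in (ii).

The upper bound in (i) is Theorem~\ref{thm:odd} with $|T|\le2m$. For the lower bound, let $\G$ be a matching with $m$ edges and let $\G_p$ be empty. Take $d=1$, $\Th^{(1)}=\omega^{-1/2}(1,\dots,1)\in\R^{1\times\omega}$, and identity weights afterwards. As $\omega\to\infty$, $\|\Delta\|_F^2\to\|(\F^L-\I)X\|^2$ pointwise. Here $\F$ is an orthogonal projection of corank $m$, so Fatou's lemma gives $R_\sigma(m,L)\ge m$.

For the lower bound in (ii), let $\xi$ be standard Gaussian. For $t>0$,
\[
\E\sigma(t\xi)=\frac1{2t\sqrt{2\pi}}\int_0^\infty\frac{\sigma(\sqrt x)+\sigma(-\sqrt x)}{\sqrt x}\,e^{-x/(2t^2)}\,dx.
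\]
If this vanished for all $t\le1/2$, uniqueness of the Laplace transform would force $\sigma$ to be odd. So \eqref{eq:shift} holds. Apply Theorem~\ref{thm:lower} with the least admissible $N$, which is $O_\sigma(L)$. Running the same network on $m$ disjoint copies of the graph multiplies the expected perturbation by $m$.\qed

\subsection{Proof of Theorem~\ref{thm:var}}

\textbf{Upper bound.}
Let $\nu_v^2=\Var(\Delta_v)/(d\kappa)$ and $\pi_v=2s_v/\sqrt{\vol(v)}+2s'_v/\sqrt{\vol'(v)}$. Lemmas~\ref{lem:var} and~\ref{lem:heat} give
\[
\nu_v\le\pi_v+\tfrac52L^{-1/4}(s_v+s'_v).
\]
Multiply by $\nu_v$, and use $\nu_v\le a_L(v)$ and $2\nu_v\pi_v\le\nu_v^2+\pi_v^2$. This gives
\[
\nu_v^2\le\pi_v^2+5L^{-1/4}(s_v+s'_v)\,a_L(v).
\]
We have $\Delta_v=0$ unless $v$ is connected to an endpoint of a flip. The set of such $v$ is the same in both graphs, and in each it is a union of at most $2m$ components. On this set $\sum\pi_v^2\le32m$. By Proposition~\ref{prop:mass}, $\sum_v\nu_v^2\le32m+40mL^{3/4}\le72mL^{3/4}$.

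\textbf{Lower bound.}
By taking disjoint copies, it suffices to treat $m=1$. We choose a small absolute constant $\delta$, then any $L$ large in terms of $\delta$, and then $N$ large in terms of $L$. The letters $c,C$ denote positive absolute constants that do not depend on $\delta$ and may change from line to line.

\textbf{Step 1: the graph and the network.}
Put $\ell=\lceil\sqrt L\rceil$ and $k=\lfloor\delta L^{3/4}\rfloor$. In the configuration of Lemma~\ref{lem:bridge}, let $\cB$ consist of $k$ cycles of length $\ell$ that share only the vertex $o_B$. Call the other vertices of $\cB$ \textit{cycle vertices}. There are at most $k\sqrt L$ of them, and each has $D_v=D'_v=3$.

Let $d=1$ and $\theta=\sqrt{57}/18\approx0.419$. Take
\[
\Th^{(1)}=\tfrac1{\sqrt2}\begin{pmatrix}1&-1\end{pmatrix},\qquad
\Th^{(2)}=\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
\Th^{(L)}=\tfrac12\begin{pmatrix}-\theta\\1\end{pmatrix},
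\]
and $\Th^{(l)}=\I_2$ for $2<l<L$. The columns of $X^{(2)}$ are $\frac12\F|\F X|$ and $\frac12(\F^2X)_+$. Both are nonnegative, so
\[
X^{(L)}=\tfrac14Y_+,\qquad Y=\F^{L-2}\big((\F^2X)_+-\theta\F|\F X|\big).
\]

\textbf{Step 2: the means.}
We have $(\E Y)/s=\Pm^{L-2}y$, where
\[
y_v=\frac1{s_v\sqrt{2\pi}}\Big(\|(\F^2)_v\|-2\theta\sum_u\F_{vu}\|\F_u\|\Big).
\]
The following three facts hold in both graphs.
\begin{itemize}
\item $|y|\le1$, because $\sum_u\F_{vu}\le s_v$.
\item $y_v=0$ at every cycle vertex at distance at least $3$ from $o_B$. There the nonzero entries of $(\F^2)_v$ are $(1,2,3,2,1)/9$, so the bracket equals $\sqrt{19}/9-2\theta/\sqrt3=0$.
\item $\Pm^2y\le-c$ on $\cA$ for large $N$. Indeed, as $N\to\infty$, $2\sqrt\pi\,y$ tends to $(1-2\theta)/4$ at the leaves and to $-\theta$ at $o_A$. Hence $2\sqrt\pi\,\Pm^2y$ tends to $(3-10\theta)/16$ at the leaves and to $(1-6\theta)/8$ at $o_A$. Both are negative.
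\end{itemize}
Let $H$ be the set of vertices of $\cB$ within distance $4$ of $o_B$, and write $\Pm^t(w,H)=\sum_{u\in H}(\Pm^t)_{wu}$. The vector $\Pm^2y$ vanishes on $\cB\setminus H$ in both graphs. So for every cycle vertex $w$,
\begin{equation}\label{eq:means}
|\E Y_w|\le\sqrt3\,\Pm^{L-4}(w,H),\qquad\E Y'_w\le\sqrt3\,\Pm'^{L-4}(w,H)-cf_{L-4}(w).
\end{equation}

\textbf{Step 3: many means are shifted.}
Identifying the $k$ cycles maps the walk on $\cB$ in $\G$ to the walk on one cycle of length $\ell$. That cycle has unit edges and unit loops, except for a loop of weight $1/k$ at $o_B$. The set $H$ is the preimage of nine vertices, so Lemma~\ref{lem:heat} gives
\[
\Pm^t(w,H)\le C/\sqrt{t+1}\qquad(w\in\cB,\ t<L).
\]
A trajectory that stays in $\cB$ is no more likely in $\G_p$ than in $\G$. Any other trajectory from $\cB$ to $H$ contains a step out of $\cA$. Thus $\Pm'^{L-4}(w,H)\le\Pm^{L-4}(w,H)+L/N\le C/\sqrt L$. Summing over the first time the walk enters $\cA$, we also get
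\begin{equation}\label{eq:cap}
f_j(w)\le\frac1{2k+2}\sum_{t<L}\Pm^t(w,H)\le\frac{C\sqrt L}k\qquad(w\in\cB,\ j\le L).
\end{equation}
The right side is below $1/4$ for large $L$, so Lemma~\ref{lem:bridge} gives $\Phi_{L-4}\ge(L-4)/2$. By \eqref{eq:cap}, the vertex $o_B$ contributes at most $C\sqrt L$ to $\Phi_{L-4}$. The sum of $f_{L-4}$ over the cycle vertices is therefore at least $L/7$.

The cycle vertices with $f_{L-4}<\sqrt L/(14k)$ contribute at most $L/14$ to that sum. By \eqref{eq:cap}, there are at least $c_1k\sqrt L$ others, for an absolute $c_1>0$. Discard those within distance $c_1\sqrt L/4$ of $o_B$. This leaves a set $W$ with $|W|\ge c_1k\sqrt L/2$. By \eqref{eq:means}, for large $L$,
\begin{equation}\label{eq:gate}
|\E Y_w|\le CL^{-1/2},\qquad\E Y'_w\le-c\,\delta^{-1}L^{-1/4}\qquad(w\in W).
\end{equation}

\textbf{Step 4: the fluctuations.}
Fix $w\in W$, and put $Z=Y_w-\E Y_w$ and $Z'=Y'_w-\E Y'_w$. As a function of $X$, $Y_w$ is Lipschitz with constant $(1+\theta)h_L(w)$. This is at most $CL^{-1/4}$ by Lemma~\ref{lem:heat}, and the same holds for $Y'_w$. Gaussian concentration gives
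\[
\E Z^4\le C/L,\qquad\E Z'^4\le C/L.
\]
The odd part of $X\mapsto Y_w$ is $\frac12(\F^LX)_w$, and it is uncorrelated with the even part. So $\E Z^2\ge\frac14(\F^{2L})_{ww}$.

To bound this from below, number the positions on each cycle by $i=0,\dots,\ell-1$, starting at $o_B$. Consider the vector equal to $\sin(\pi i/\ell)$ on the cycle of $w$, to $-\sin(\pi i/\ell)$ on one other cycle, and to $0$ elsewhere. It is an eigenvector of $\F$ with eigenvalue $(1+2\cos(\pi/\ell))/3\ge1-4/L$. Its squared norm is $\ell$, and its entry at $w$ is at least $c$ by the choice of $W$. Hence $\E Z^2\ge cL^{-1/2}$.

\textbf{Step 5: the last ReLU.}
H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge cL^{-1/4}$. Since $\E Z=0$,
\[
\operatorname{Cov}(Z_+,Z)=\E Z_+^2\ge\tfrac14(\E|Z|)^2\ge cL^{-1/2}.
\]
As $\E Z^2\le CL^{-1/2}$, Cauchy--Schwarz gives $(\Var Z_+)^{1/2}\ge c_2L^{-1/4}$ for an absolute $c_2>0$.

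On the event $Y'_w>0$ we have $Z'\ge\max\{Y'_w,|\E Y'_w|\}$. By \eqref{eq:gate},
\[
\E(Y'_w)_+^2\le\frac{\E Z'^4}{(\E Y'_w)^2}\le C\delta^2L^{-1/2}.
\]
Finally, $|(Y_w)_+-Z_+|\le|\E Y_w|$. The triangle inequality for standard deviations now yields
\[
4(\Var\Delta_w)^{1/2}\ge(c_2-C\delta)L^{-1/4}-CL^{-1/2}\ge\tfrac12c_2L^{-1/4}
\]
for small $\delta$ and large $L$. Summing over $W$ gives $\E\|\Delta-\E\Delta\|^2\ge ck\ge c\,\delta L^{3/4}$.\qed

\subsection{Proof of Corollary~\ref{cor:adaptive}}

Write $X=\K^{1/2}Z$ with $Z$ standard Gaussian. For a fixed $\G_p$, the map $Z\mapsto\|\Delta\|_F$ is $2\sqrt\kappa$-Lipschitz. By Theorem~\ref{thm:odd} its mean is at most $4\sqrt{d\kappa m}$. There are at most $n^{2m}$ choices of $\G_p$. Put $t^2=4m\log n+2\log(1/\delta)$. By Gaussian concentration and a union bound, with probability at least $1-\delta$ all of them satisfy $\|\Delta\|_F\le\sqrt\kappa\,(4\sqrt{dm}+2t)$. Squaring and using $(x+y)^2\le2x^2+2y^2$ gives the claim.\qed

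\end{document}
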